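# Convergence Exponents and Staleness Limits of Weight Extrapolation in Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HieAvg method for blockchain-based hierarchical federated learning estimates the missing weights of a straggler by extrapolating the mean of its historical weight differences. We determine how much staleness this estimate tolerates for smooth non-convex losses and non-IID data. Let $A$ bound the mean age, in rounds, of the aggregated weights. With exact gradients and a small constant learning rate, the worst-case average squared gradient norm after $T$ rounds behaves as $T^{-\nu}$, up to an arbitrarily small error in the exponent. Here $\nu=1$ for $A\le1$, $\nu=2/(1+A)$ for $1\le A\le3$, and $\nu=(3-\sqrt{1+A})/2$ for $A\ge3$. Convergence is guaranteed if and only if $A<8$, and no consistent trend estimator can raise this limit. We also show that HieAvg's decay factor prevents convergence when it scales the weights, and we find exactly which values give the $O(1/T)$ rate when it scales the trend instead.

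## 1 Introduction

Federated learning (FL) trains a shared model by averaging models computed on local devices [2]. Hierarchical FL places edge servers between the devices and the global aggregator to reduce communication [3]. In either layer, some participants, called stragglers, miss the submission deadline. When the data are not independent and identically distributed (non-IID), dropping them changes the objective, so the aggregator needs a substitute for their submissions.

The usual substitute is the straggler's latest update [4]–[6] or its latest weights [8], [9]. For these methods, bounded staleness changes the constants in the convergence guarantee but not its order. Wang, Hu, Xu and Xiong [1] argue that a single submission does not capture the trend of training. Their method, HieAvg, collects a history during a cold boot and then advances a straggler's weights by the mean of its past weight differences.

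This estimate creates a feedback loop that has not been analyzed. The estimate moves the global model, and the global model generates the history from which later estimates are computed. The analysis in [1] sets the loop aside by assuming that the weight differences and the estimated weights have bounded variance, and its bound contains a term that does not decrease with the number of rounds. We therefore ask: *how stale can the weights be before extrapolating their trend slows or destroys convergence?*

We find that staleness enters the exponent of the convergence rate. Our contributions are as follows.

- We prove a convergence bound for the HieAvg estimate with no assumption on data heterogeneity or on the iterates. With exact gradients, it tends to zero whenever the mean staleness is bounded by some $A<8$.
- We construct two-dimensional problems that match its exponent for every $A$. The rate leaves $O(1/T)$ at $A=1$, bursts of stragglers become worse than steady straggling beyond $A=3$, and the gradient norm can tend to infinity from $A=8$ on.
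- We prove that every consistent trend estimator, linear or not, can fail when $A\ge8$. The plain historical mean thus tolerates the largest possible staleness in this class.
- We determine exactly how strongly the trend must be damped to retain the $O(1/T)$ rate.

Sections 2 and 3 describe the system and the aggregation method. Section 4 gives the convergence analysis, and Section 5 treats the choice of estimator and decay factor. Section 6 reviews related work and Section 7 concludes. All proofs are in the appendices.

## 2 Federated Learning with Stragglers

### 2.1 System Overview

Each participant $i$ has a loss $F_i$ and an aggregation weight $p_i>0$, with $\sum_ip_i=1$. The objective is $F=\sum_ip_iF_i$. In round $t=0,1,\dots$, local training from the global model $w^t$ gives

$$
w_i^t=w^t-\eta\big(\nabla F_i(w^t)+\xi_i^t\big),\tag{1}
$$

where $\eta$ is a constant learning rate and $\xi_i^t$ is a local error.

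A participant may be a device, in which case $\xi_i^t$ is gradient noise. It may also be an edge server that runs $K$ edge rounds with its devices, in which case $\xi_i^t$ includes the drift of those rounds. The blockchain of [1] only has to deliver a common global model, so we do not model it further.

### 2.2 Staleness

Let $r_i(t)\le t$ be the round of the newest submission of participant $i$ that is available in round $t$. Its age and the *mean staleness* are

$$
\tau_i(t)=t-r_i(t),\qquad A_t=\sum_ip_i\tau_i(t).
$$

Timely participants count with age zero. For example, if 20% of the total weight is one round late, then $A_t=0.2$.

## 3 The HieAvg Aggregation Method

### 3.1 Cold Boot and Estimation of Delayed Weights

All participants submit in rounds $0$ and $1$, so $r_i(t)\ge1$ for $t\ge1$. Afterwards, HieAvg fills a missing round by adding the expected weight difference to the previous entry. We read this expectation as the mean over the stored history; Section 5.1 treats other readings.

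After a submission in round $r$, the mean difference telescopes to $(w_i^r-w_i^0)/r$, and appending an estimate leaves it unchanged. The aggregation is therefore the case $\gamma=1$ of

$$
\overline w_i^t=w_i^{r}+\gamma\,(t-r)\,\frac{w_i^{r}-w_i^0}{r}\quad\text{with } r=r_i(t),\qquad
w^{t+1}=\sum_ip_i\overline w_i^t,\tag{2}
$$

where $\overline w_i^0=w_i^0$. The parameter $\gamma\in[0,1]$ is a decay factor on the trend. The choice $\gamma=0$ reuses the latest weights and is the benchmark D_FedAvg of [1].

### 3.2 Placement of the Decay Factor

In [1], the decay factor multiplies the whole estimate of a straggler. This pulls the model toward the origin and prevents convergence even for identical quadratic losses.

**Lemma 1.** *Let $F_i(w)=\frac L2\|w-w^*\|^2$ for all $i$, with $w^*\ne0$ and no local errors. Suppose that absences last one round, and that stragglers have total weight at least $\rho>0$ in every round after the cold boot. If their estimates in (2), with $\gamma=1$, are multiplied by a fixed $\gamma'\in(0,1)$, then for any sequence of learning rates in $[0,1/L]$,*

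$$
\liminf_{T\to\infty}\frac1T\sum_{t<T}\|\nabla F(w^t)\|^2>0.
$$

For this reason we study (2), in which only the trend is damped.

### 3.3 Stragglers in Both Layers

Let $r_{ij}(t)$ be the round of the newest submission of device $j$ held by edge server $i$, and let $r_i(t)$ be the corresponding round for edge server $i$ at the global aggregator.

**Lemma 2.** *Let $K=1$ and $\gamma=1$, and apply (2) in both layers. Then the global models satisfy (2) with the devices as participants, the products of the two layers' weights as aggregation weights, and time stamps $r_{ij}(r_i(t))$.*

Thus the ages in the two layers add, and the analysis below applies to their sum.

## 4 Convergence Analysis

### 4.1 Assumptions

**Assumption 1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz, and $F(w^0)-\inf F\le D<\infty$.

**Assumption 2 (Local errors).** Conditionally on the rounds before $t$, we have $\mathbb E\|\xi_i^t\|^2\le\sigma^2$ and $\|\mathbb E\,\xi_i^t\|\le B$, where $B\le\sigma$.

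**Assumption 3 (Temporary stragglers).** The time stamps are fixed in advance. In every round, all ages are at most $\tau$, the participants of age zero have total weight at least $\kappa$, and $A_t\le A$. Here $\tau\ge1$, $\kappa>0$ and $A>0$.

The aggregator need not know future time stamps, and no similarity among the losses is required. Assumption 2 allows several edge rounds: $K$ steps of size $\eta/K$, with $\eta L\le1$ and unbiased gradients of norm at most $G$, give $\sigma=2G$ and $B=\eta LG$.

### 4.2 Upper Bound

Define

$$
\alpha(A)=\begin{cases}\dfrac{A}{1+A},&A\le3,\\[2mm]\dfrac{1+\sqrt{1+A}}4,&A\ge3,\end{cases}
\qquad \nu^*=2-2\gamma\,\alpha(A).
$$

The function $\alpha$ is strictly increasing, with $\alpha(1)=1/2$ and $\alpha(8)=1$.

The analysis uses two lemmas. The first removes the delays by introducing a virtual model $X_t$ and a virtual clock $Y_t$. Write $b_t=w^{t+1}-\sum_ip_iw^{r_i(t)}$.

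**Lemma 3.** *Fix $T$. Under Assumption 3, there are deterministic probability vectors $\pi_t$ on $\{\max(1,t-\tau),\dots,t\}$ and numbers $\beta_t\in[\kappa^\tau,1]$ such that $X_t=\sum_s\pi_t(s)w^s$ and $Y_t=\sum_s\pi_t(s)s$ satisfy*

$$
X_{t+1}=X_t+\beta_tb_t,\qquad Y_{t+1}=Y_t+\beta_t(1+A_t)\qquad(1\le t<T).
$$

The second lemma allows one potential function to handle all values of $A_t$.

**Lemma 4.** *There is $c>0$ such that $(c+y)^2\le4c\,\alpha(A)(1+y)$ for all $y\in[0,A]$.*

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\nu\le1$ and $\nu<\nu^*$. There are $\epsilon_0,C>0$, depending only on $\nu,A,\gamma,\tau,\kappa$, such that for $\eta L\le\epsilon_0$ and $T\ge1/(\eta L)$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^t)\|^2\le C\left[\frac{LD+\sigma^2}{(\eta LT)^{\nu}}+\eta L\sigma^2+B^2\right].
$$

*If the staleness is steady, meaning that $A_t=A$ for all $t\ge1/(\eta L)$, then $\alpha(A)$ may be replaced by $A/(1+A)$ in the definition of $\nu^*$.*

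When $\nu^*>1$, we can take $\nu=1$. This gives the straggler-free orders: $O(1/T)$ with exact gradients, and $O(1/\sqrt T)$ with unbiased noise and $\eta\propto T^{-1/2}$.

### 4.3 Lower Bound

Fix an integer $\tau>2A$ and put $\rho=2A/\tau$. The *rotation system* has one reliable participant of weight $1-\rho$, which always submits, and rotating participants $i=0,\dots,\tau$ of weight $\rho/(\tau+1)$ each. There are two kinds of round:

- In a *calm* round, everyone submits. Rounds $0$ and $1$ are calm.
- In a *busy* round $t$, rotating participant $i$ submits exactly when $i\equiv t\pmod{\tau+1}$.

The age of participant $i$ is at most $(t-i)\bmod(\tau+1)$. Hence Assumption 3 holds with $\kappa=1-\rho$, and $A_t=A$ whenever rounds $t-\tau,\dots,t$ are all busy.

An informal calculation, not used in the proofs, shows what can go wrong. Let $\gamma=1$, let $u$ be the current velocity of the model and $v$ its historical mean velocity, and let $h=-\eta\nabla F$. For slowly varying motion, (2) reads

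$$
(1+A_t)\,u\approx h+A_tv.
$$

Take $A=8$, $v=1$ and a sawtooth loss with $h=\pm2$. In busy rounds the model climbs at speed $2/3$, and in calm rounds it descends at speed $2$. Its mean speed over a tooth is again $1$, so the trend sustains itself with no net decrease of the loss. The next lemma makes such cycles smooth.

**Lemma 5.** *Let $\psi(u)=u-A\max(1-u,0)$ and $W(u)=u\psi(u)$. For every $a\in(0,\alpha(A))$, there are positive, Lipschitz, $1$-periodic functions $\phi_1,\phi_2$ such that:*

1. *$\phi_1(0)=\phi_2(0)=1$ and $\{\phi_1<1\}=\{\phi_2<1\}$;*
2. *$\int_0^1\phi_k=a$ and $\int_0^1W(\phi_k)<0$ for $k=1,2$;*
3. *$\psi(\phi_1)$ and $\psi(\phi_2)$ have no common zero.*

**Theorem 2.** *Let $\gamma\in(0,1]$ and $\nu>\nu^*$. There is $c_0>0$, depending only on $\nu,A,\gamma,\tau$, with the following property. For all $L,D>0$ and $0<\eta\le1/L$, the rotation system admits losses on $\mathbb R^2$ satisfying Assumption 1, and a choice of busy rounds, such that with exact gradients*

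$$
\|\nabla F(w^t)\|^2\ge c_0\,LD\,(1+\eta Lt)^{-\nu}\qquad\text{for every }t\ge0.
$$

*For each fixed value of $\eta L$, the conclusion also holds for some $\nu<\nu^*$, with $\nu$ and $c_0$ then depending on $\eta L$.*

The bound holds at every iterate, so selecting the best iterate does not avoid it. The first $1/(\eta L)$ rounds alone contribute order $LD/(\eta LT)$ to the average. Theorems 1 and 2 therefore identify $\min\{1,\nu^*\}$ as the worst-case exponent in the limit of small learning rates. The last sentence of Theorem 2 settles the boundary cases below.

**Corollary 1.** *Let $\gamma=1$ and use exact gradients. The worst-case exponent is as follows.*

| Mean staleness bound | Exponent |
|---|---|
| $A\le1$ | $1$ |
| $1\le A\le3$ | $2/(1+A)$ |
| $A\ge3$ | $(3-\sqrt{1+A})/2$ |

*A sufficiently small learning rate guarantees the rate $O(1/T)$ if and only if $A<1$. It guarantees that the average squared gradient norm tends to zero if and only if $A<8$.*

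**Corollary 2.** *Let $\gamma=1$ and $A\ge8$. For every sufficiently small $\eta$, there is a problem on the rotation system such that the average squared gradient norm tends to zero if all rounds after the cold boot are busy, whereas $\|\nabla F(w^t)\|\to\infty$ if certain of these rounds are made calm.*

Corollary 2 follows by applying the steady case of Theorem 1 to the losses of Theorem 2. It shows that the benefit of having fewer stragglers, stated in [1, Corollary 2], does not hold pattern by pattern.

## 5 Choice of Estimator and Decay Factor

### 5.1 The Limit for All Consistent Estimators

A general *trend estimator* maps the time-stamped submissions of a participant up to round $r$ to a vector $\widehat\Delta_i^r$. The missing weights are then estimated by $\overline w_i^t=w_i^r+(t-r)\widehat\Delta_i^r$.

We call the estimator *consistent* if, for every vector $v$ and every $R$, we have $\widehat\Delta_i^r\to v$ as $r\to\infty$, uniformly over records with absences of length at most $\tau$ and entries satisfying $\|w_i^s-sv\|\le R$. Examples are the full historical mean, the mean over a window whose length tends to infinity, and the least-squares slope.

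**Theorem 3.** *Let $A\ge8$. For every consistent trend estimator and all $\eta,L>0$, the rotation system admits losses on $\mathbb R^2$ satisfying Assumption 1, and a choice of busy rounds, such that with exact gradients*

$$
\inf_t\|\nabla F(w^t)\|>0\qquad\text{and}\qquad F(w^t)\to+\infty.
$$

Together with Corollary 1, this shows that $8$ is the exact staleness limit of consistent trend extrapolation. Since $\rho=2A/\tau$, failure can occur with an arbitrarily small fraction of stragglers.

### 5.2 Decay Factor Optimization

We seek the largest share of the trend that can be kept without losing the straggler-free rate. Theorems 1 and 2 give the answer directly.

**Corollary 3.** *With exact gradients and a sufficiently small learning rate, (2) guarantees the rate $O(1/T)$ if and only if $\gamma<1/(2\alpha(A))$. For $A\ge3$, this condition is*

$$
\gamma<\frac{2}{1+\sqrt{1+A}}.
$$

For example, suppose that 40% of the participants in each layer miss single rounds, which is the largest fraction reported in [1]. With $K=1$, Lemma 2 gives $A_t\le0.8$, so no damping is needed. If instead 20% of the weight rotates with absences of $\tau$ rounds, then $A=\tau/10$. Without damping, the $O(1/T)$ guarantee is lost at $\tau=10$ and the convergence guarantee at $\tau=80$.

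## 6 Related Work

The closest work is that of Wang et al. [1], who introduce the estimator studied here. To our knowledge, theirs is its only earlier analysis, and no lower bound was known.

Other remedies for stragglers fall into two groups. The first reuses updates. Gu et al. [4] propose MIFA, whose non-convex rate depends on staleness through a multiplicative factor. FedVARP [5] and FedStale [6] use stale updates for variance reduction under random participation, and FedSteer [7] corrects them with a subspace of cached gradients. The second group reuses weights. Latafat et al. [8] prove non-convex convergence of Finito/MISO under essentially cyclic sampling, and Mishchenko et al. [9] give a delay-tolerant method for convex problems. These correspond to $\gamma=0$, for which we claim no novelty. Linear weight prediction from the momentum buffer is also used in pipelined training [10]. These analyses do not cover feedback from a trend averaged over the whole run.

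Two known phenomena resemble parts of our result. The elephant random walk of Schütz and Trimper [11] has an expected step equal to $\theta$ times its mean past step, and it becomes superdiffusive for $\theta>1/2$. Steady straggling corresponds to $\theta=A/(1+A)$, which explains the threshold $A=1$. Attouch et al. [12] show that the convex rate of Nesterov's method has a parameter-dependent exponent when the damping is weak. Our thresholds $3$ and $8$ have a different cause, namely the interaction of a non-convex loss with time-varying staleness.

We borrow three ideas. Virtual iterates for delayed averaging go back to Tsitsiklis et al. [13]. Fitting a loss to a prescribed trajectory follows Cartis et al. [14]. Damping the trend of a forecast is due to Gardner and McKenzie [15].

## 7 Conclusion

We have determined the worst-case convergence exponent of the HieAvg estimate as a function of mean staleness. Extrapolation keeps the straggler-free order below staleness $1$ and still converges below staleness $8$. From $8$ on, every consistent trend estimator can fail.

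The results concern constant learning rates and temporary stragglers. The constants in Theorem 1 are not optimized and may be exponential in $\tau$, and the hard instances depend on the learning rate. Sharp rates for random stragglers, and for stragglers in both layers with $K>1$, remain open.

## Appendix A: Proofs of the Lemmas

### A.1 Proof of Lemma 1

Let $y_t=\|w^t-w^*\|$, so that $\|w_i^s-w^*\|\le y_s$. In round $t\ge2$, the unscaled estimate of a straggler is within $2y_{t-1}+y_0/(t-1)$ of $w^*$. If $\rho_t\ge\rho$ is the weight of the stragglers, then

$$
w^{t+1}-w^*=\sum_{\text{timely}}p_i(w_i^t-w^*)+\gamma'\sum_{\text{late}}p_i(\overline w_i^t-w^*)-(1-\gamma')\rho_tw^*.
$$

Hence $(1-\gamma')\rho\|w^*\|\le y_{t+1}+y_t+2y_{t-1}+y_0/(t-1)$. Eventually, every three consecutive rounds contain one with $y_s\ge(1-\gamma')\rho\|w^*\|/5$. Since $\|\nabla F(w^s)\|=Ly_s$, the claim follows. ∎

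### A.2 Proof of Lemma 2

For $\gamma=1$, rule (2) reads $\overline w_i^t-w_i^0=(t/r)(w_i^r-w_i^0)$. Let $p_{ij}$ be the weights used by edge server $i$, and put $r=r_i(t)$. Applying the rule in both layers gives

$$
\overline w_i^t-w_i^0=\frac tr\sum_jp_{ij}\,\frac{r}{r_{ij}(r)}\big(w_{ij}^{r_{ij}(r)}-w_{ij}^0\big).
$$

The factor $r$ cancels, and $w_i^0=\sum_jp_{ij}w_{ij}^0$. ∎

### A.3 Proof of Lemma 3

Consider the decreasing Markov chain that starts at $T$, moves from $s+1$ to $r_i(s)$ with probability $p_i$, and stops at $1$. Let $\pi_t$ be the law of its first state that is at most $t$. This law has the stated support.

Let $\beta_t=\pi_{t+1}(t+1)$, the probability of visiting $t+1$. The first state that is at most $t+1+\tau$ is at least $t+1$. From there, at most $\tau$ unit steps reach $t+1$, and each has probability at least $\kappa$. Thus $\beta_t\ge\kappa^\tau$.

The law $\pi_t$ is obtained from $\pi_{t+1}$ by moving the mass $\beta_t$ at $t+1$ to the points $r_i(t)$ in proportions $p_i$. Taking the means of $w^s$ and of $s$ gives the two identities. ∎

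### A.4 Proof of Lemma 4

The left side is convex in $y$ and the right side is affine, so it suffices to check $y=0$ and $y=A$.

For $A\le3$, take $c=A$. Equality holds at $y=A$, and the inequality at $y=0$ is equivalent to $1+A\le4$.

For $A\ge3$, put $\omega=\sqrt{1+A}$ and $c=1+\omega=4\alpha(A)$. Since $c+A=c\omega$, equality holds at both endpoints. ∎

### A.5 Proof of Lemma 5

Let $\theta=A/(1+A)$, the only zero of $\psi$. We first find $0<u_-<\min(a,\theta)$ and $u_+>\max(a,1)$ such that the chord of $W$ between $u_-$ and $u_+$ is negative at $a$.

If $a<\theta$, then $W(a)<0$. Take $u_+=2$ and $u_-$ slightly below $a$.

If $a\ge\theta$, then $A>3$. With $\omega=\sqrt{1+A}>2$ and $c=1+\omega$, take $u_-=c/(2\omega)$ and $u_+=c/2$. The inequality $u_-<\theta$ is equivalent to $\omega>2$. Substitution gives $W(u_\pm)=cu_\pm-c^2/4$, so the chord is negative at $a<\alpha(A)=c/4$.

Now let $\phi_1$ be the periodic piecewise linear function with nodes

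$$
(0,1),\ (\zeta,u_-),\ (z-2\zeta,u_-),\ (z,1),\ (z+\zeta,u_+),\ (1-\zeta,u_+),\ (1,1).
$$

For small $\zeta>0$, choose $z$ so that $\int_0^1\phi_1=a$. As $\zeta\to0$, we have $z\to(u_+-a)/(u_+-u_-)\in(0,1)$, and $\int_0^1W(\phi_1)$ tends to the negative chord value.

Set $\phi_2(y)=\phi_1(z-y)$ on $[0,z]$ and $\phi_2=\phi_1$ on $[z,1]$. Properties 1 and 2 follow for small $\zeta$. With $\chi=(1-\theta)/(1-u_-)$, the zeros of $\psi(\phi_1)$ in $[0,1]$ are $\chi\zeta$ and $z-2\chi\zeta$, while those of $\psi(\phi_2)$ are $2\chi\zeta$ and $z-\chi\zeta$. These are distinct for small $\zeta$. ∎

## Appendix B: Proof of Theorem 1

Rule (2) commutes with translations, so assume $w^0=0$ and $\inf F=0$. Write

$$
x_t=w^t,\quad v_t=x_t/t,\quad g_i^t=\nabla F_i(x_t)+\xi_i^t,\quad \epsilon=\eta L,\quad t_0=\lceil1/\epsilon\rceil .
$$

For a random vector $Z$, let $|Z|=(\mathbb E\|Z\|^2)^{1/2}$. Constants depend only on $\nu,A,\gamma,\tau,\kappa$. We take $\epsilon_0\le1/(2\tau)$, so that $1/s\le2\epsilon$ for $s\ge t_0-\tau$.

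In round $t$, abbreviate $r_i=r_i(t)$ and $\tau_i=\tau_i(t)$. By (1) and (2), $b_0=-\eta\sum_ip_ig_i^0$, and for $t\ge1$,

$$
b_t=\sum_ip_i\Big[\gamma\tau_iv_{r_i}-\eta g_i^{r_i}-\eta\gamma\frac{\tau_i}{r_i}\big(g_i^{r_i}-g_i^0\big)\Big].\tag{3}
$$

Smoothness gives

$$
\eta|g_i^r-g_i^0|\le\epsilon r|v_r|+2\eta\sigma.\tag{4}
$$

**Step 1: recent models are close to each other.** Let $O_t$ be the maximum of $|x_s-x_{s'}|$ over the window $\max(0,t-\tau)\le s,s'\le t$.

Induction on $x_{u+1}=\sum_ip_ix_{r_i(u)}+b_u$ shows the following for $t<u\le t+\tau+1$. The vector $x_u$ is a convex combination of the models in that window, with weight at least $\kappa^{u-t}$ on $x_t$, plus a remainder of norm at most $\sum_{s=t}^{u-1}|b_s|$. Hence

$$
O_{t+\tau+1}\le(1-\kappa^{\tau+1})O_t+2\sum_{s=t}^{t+\tau}|b_s|,
$$

and $O_u\le2\sum_{s<u}|b_s|$ for $u\le\tau$. Put $\lambda=(1-\kappa^{\tau+1}/2)^{1/(\tau+1)}<1$. Iteration gives

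$$
O_t\le CS_t,\qquad\text{where } S_0=0,\quad S_{t+1}=\lambda S_t+|b_t|.\tag{5}
$$

**Step 2: the first $t_0$ rounds.** Let $\Gamma=\eta\sqrt{LD+\sigma^2}$. Since $\|\nabla F(0)\|^2\le2LD$, we have $|v_1|=|b_0|\le C\Gamma$.

Put $m_i=1+\gamma\tau_i/r_i\le\min\{t/r_i,\,1+\tau\}$. Then

$$
x_{t+1}=b_0+\sum_ip_im_i\big[x_{r_i}-\eta(g_i^{r_i}-g_i^0)\big].
$$

By (4), $|x_{t+1}|\le(1+\epsilon)\,t\max_{1\le s\le t}|v_s|+C_0\Gamma$, where $C_0$ is chosen so that also $|v_1|\le C_0\Gamma$. Induction gives $|v_t|\le C_0\Gamma(1+\epsilon)^{t-1}\le3C_0\Gamma$ for $t\le t_0$.

Now use (4), smoothness, and $b_t=b_0+\sum_ip_i[\gamma\tau_iv_{r_i}-\eta m_i(g_i^{r_i}-g_i^0)]$. We obtain

$$
|x_t|\le Ct_0\Gamma,\qquad \eta|\nabla F(x_t)|+|b_t|+S_t\le C\Gamma\qquad(t\le t_0).\tag{6}
$$

**Step 3: the later increments.** For $t\ge t_0$, take $X_t,Y_t$ from Lemma 3 and define

$$
V_t=X_t/Y_t,\quad H_t=-\eta\nabla F(X_t),\quad Q_t=|H_t|^2+|V_t|^2,\quad M_t=\sqrt{Q_t}+S_t+\eta\sigma.
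$$

For $t-\tau\le s\le t$, we have $v_s-V_t=(x_s-X_t+(Y_t-s)V_t)/s$. Together with (5), this gives, for every $i$,

$$
|v_s-V_t|+\eta|\nabla F_i(x_s)-\nabla F_i(X_t)|\le C\epsilon M_t.\tag{7}
$$

Substituting (4) and (7) into (3) yields

$$
b_t=H_t+\gamma A_tV_t-\eta\sum_ip_i\xi_i^{r_i}+e_t,\qquad |e_t|\le C\epsilon M_t.\tag{8}
$$

In particular, $|b_t|\le CM_t$ and $S_{t+1}\le(\lambda+C\epsilon)S_t+C(\sqrt{Q_t}+\eta\sigma)$. For small $\epsilon_0$, Young's inequality gives a constant $\lambda'<1$ such that

$$
S_{t+1}^2\le\lambda'S_t^2+C(Q_t+\eta^2\sigma^2).\tag{9}
$$

**Step 4: the potential.** We choose $c,a>0$ with

$$
(c+\gamma A_t)^2\le4ca(1+A_t)\qquad(t\ge t_0).\tag{10}
$$

For $\gamma>0$, take $a=\gamma\alpha(A)$ and let $c$ be $\gamma$ times the constant of Lemma 4. In the steady case, take instead $c=\gamma A$ and $a=\gamma A/(1+A)$. For $\gamma=0$, take $c=1$ and $a=1/4$.

In every case, $q=1-\nu$ satisfies $q\ge0$ and $q>2a-1$. We may assume $q\ne1$, since a slightly larger $\nu$ gives a stronger statement. Define

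$$
\Phi_t=\mathbb E\Big[\eta F(X_t)+\frac c2Y_t\|V_t\|^2\Big],\qquad Z_t=cV_t-H_t.
$$

By Lemma 3, $V_{t+1}=V_t+\beta_t\big(b_t-(1+A_t)V_t\big)/Y_{t+1}$. Expanding the square, and using smoothness of $F$ and $1/Y_{t+1}\le2\epsilon$, we get

$$
\Phi_{t+1}-\Phi_t\le\beta_t\,\mathbb E\Big[\langle Z_t,b_t\rangle-\frac c2(1+A_t)\|V_t\|^2\Big]+C\epsilon M_t^2.\tag{11}
$$

We insert (8) into (11). The term $e_t$ contributes at most $C\epsilon M_t^2$.

For the noise, let $Z_t'=cv_{t-\tau}+\eta\nabla F(x_{t-\tau})$. This vector is determined by the rounds before $t-\tau\le r_i$, and $|Z_t-Z_t'|\le C\epsilon M_t$ by (7). Assumption 2 therefore gives

$$
\eta\,\big|\mathbb E\langle Z_t,\xi_i^{r_i}\rangle\big|\le\eta B|Z_t'|+\eta\sigma|Z_t-Z_t'|\le C\eta B\sqrt{Q_t}+C\epsilon M_t^2.
$$

For the main term, completing the square gives

$$
\langle Z_t,H_t+\gamma A_tV_t\rangle=-\Big\|H_t-\frac{c-\gamma A_t}2V_t\Big\|^2+\frac{(c+\gamma A_t)^2}4\|V_t\|^2.
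$$

By (10) and $q>2a-1$, there is a constant $\mu>0$ such that

$$
\langle Z_t,H_t+\gamma A_tV_t\rangle-\frac c2(1+A_t)\|V_t\|^2\le\frac{cq}2(1+A_t)\|V_t\|^2-\mu\big(\|H_t\|^2+\|V_t\|^2\big).
$$

Let $y_t=(Y_{t+1}-Y_t)/Y_t=\beta_t(1+A_t)/Y_t$. Since $F\ge0$ and $\beta_t\ge\kappa^\tau$, inequality (11) becomes

$$
\Phi_{t+1}\le(1+qy_t)\Phi_t-\mu\kappa^\tau Q_t+C\eta B\sqrt{Q_t}+C\epsilon(Q_t+S_t^2+\eta^2\sigma^2).
$$

Set $E_t=\Phi_t+C_1\epsilon S_t^2$ and apply (9). Choose first $C_1$ large and then $\epsilon_0$ small, and apply Young's inequality to the term with $B$. For a constant $\mu'>0$, we obtain

$$
E_{t+1}\le(1+qy_t)E_t-\mu'(Q_t+\epsilon S_t^2)+\Xi,\qquad \Xi=C\eta^2(\epsilon\sigma^2+B^2).\tag{12}
$$

**Step 5: summation.** We have $0\le y_s\le C/s$ and $y_s\le\log(Y_{s+1}/Y_s)+y_s^2/2$. Hence

$$
\prod_{s=u}^{t-1}(1+qy_s)\le C(t/u)^q\qquad(t_0\le u\le t\le T).
$$

By (6), smoothness and $\eta D\le t_0\Gamma^2$, we have $E_{t_0}\le Ct_0\Gamma^2$. Also $\Xi\le C\Gamma^2$. Since $q\neq1$, iterating (12) gives

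$$
E_t\le Ct_0\Gamma^2(t/t_0)^q+C\Xi\sum_{u=t_0+1}^t(t/u)^q\le Ct_0\Gamma^2(t/t_0)^q+C\Xi t.
$$

Summing (12) now yields

$$
\mu'\sum_{t=t_0}^{T-1}(Q_t+\epsilon S_t^2)\le E_{t_0}+Cq\sum_{t=t_0}^{T-1}\frac{E_t}t+\Xi T\le Ct_0\Gamma^2(T/t_0)^q+C\Xi T.
$$

By (5), $\eta^2|\nabla F(x_t)|^2\le C(Q_t+\epsilon S_t^2)$ for $t\ge t_0$. By (6), the earlier rounds contribute at most $Ct_0\Gamma^2$. Dividing by $\eta^2T$ and using $1/\epsilon\le t_0\le2/\epsilon$ proves the theorem. ∎

## Appendix C: Proofs of Theorems 2 and 3

### C.1 Fitting a Loss to a Trajectory

Let $L'=(1-\rho)L/2$ and $\ell\in\{0,L'\}$. Given $F$ with $L'$-Lipschitz gradient, assign the loss $-\frac\ell2\|w\|^2$ to every rotating participant, and the loss $\big(F(w)+\frac{\rho\ell}2\|w\|^2\big)/(1-\rho)$ to the reliable one. These losses have $L$-Lipschitz gradients, and their weighted sum is $F$.

A rotating participant has weights $w_i^s=(1+\eta\ell)w^s$. Put $\widetilde A=(1+\eta\ell)A$. From now on, $\psi$, $W$ and Lemma 5 are used with $\widetilde A$ in place of $A$. The choice $\ell>0$ serves only to reach the boundary cases.

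The aggregation rule is equivalent to

$$
-\eta\nabla F(w^t)=h_t,\qquad h_t:=w^{t+1}-w^t+\sum_{i\text{ rotating}}p_i\big(w_i^t-\overline w_i^t\big).\tag{13}
$$

The vector $h_t$ depends only on the sequence $(w^s)$ and the busy rounds. We may therefore prescribe these, with $w^0=0$, and choose $F$ afterwards.

We work in one coordinate at a time. Write $x_t$ and $h_t$ for that coordinate, and let $d_t=x_{t+1}-x_t$. Suppose that

$$
d_t>0,\qquad x_t\to\infty,\qquad h_0>0,\qquad |h_{t+1}-h_t|\le\eta L'd_t.\tag{14}
$$

Define $f$ by $f(0)=0$, letting $-\eta f'$ interpolate the points $(x_t,h_t)$ linearly and equal $h_0$ on the negative axis. Then $f'$ is $L'$-Lipschitz, $f\ge0$ on the negative axis, and

$$
-\eta f(x_t)=\sum_{s<t}\frac{h_s+h_{s+1}}2\,d_s.\tag{15}
$$

On $[x_t,x_{t+1}]$, the function $\eta f$ differs from $\eta f(x_t)$ by at most $d_t\max(|h_t|,|h_{t+1}|)$.

Let $F$ be the sum of the two coordinate functions. It satisfies (13), so by induction the algorithm follows the prescribed sequence.

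### C.2 Proof of Theorem 2

We prove the bound for any $\nu>2-2\gamma\alpha(\widetilde A)$. Taking $\ell=0$ gives the first assertion. Taking $\ell=L'$ gives the second, because $\alpha$ is strictly increasing.

Choose $a\in(0,\alpha(\widetilde A))$ with $2-2\gamma a<\nu$, and take $\phi_1,\phi_2$ from Lemma 5. Let $P=\lceil C_2/(\eta L)\rceil$, where $C_2$ is a large constant, and let $\delta>0$ be a scale fixed below. All implied constants depend only on $\nu,A,\widetilde A,\gamma,\tau$, and those in $O(\cdot)$ are independent of $C_2$.

**The trajectory.** In coordinate $k$, let $U$ equal $1$ on $[0,1]$, pass linearly from $1$ to $\gamma$ on $[1,2]$, and equal $\gamma\phi_k$ on $[2,\infty)$. Put

$$
u_t=U(t/P),\qquad x_1=\delta,\qquad x_{t+1}=(1+u_t/t)\,x_t\quad(t\ge1).
$$

Declare round $t$ busy exactly when $u_t<\gamma$. This condition is the same in both coordinates, and the rounds up to $2P$ are calm.

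With $v_t=x_t/t$ and $v_0=\delta$, we have

$$
d_t=u_tv_t,\qquad \frac{v_{t+1}}{v_t}=1+\frac{u_t-1}{t+1}.\tag{16}
$$

Since $u_t=1$ for $t\le P$, it follows that $v_{t+1}/v_t=1+O(1/P)$ for all $t$. Also $u_{t+1}-u_t=O(1/P)$. Hence a rotating participant of age $\tau_i$ satisfies

$$
w_i^t-\overline w_i^t=(1+\eta\ell)\big(x_t-x_{r_i}-\gamma\tau_iv_{r_i}\big)=(1+\eta\ell)\,\tau_iv_t\big(u_t-\gamma+O(1/P)\big).
$$

In a calm round, $A_t=0$. In a busy round, either $A_t=A$, or one of the preceding $\tau$ rounds was calm and so $u_t-\gamma=O(1/P)$. In all cases, (13) gives

$$
h_t=v_t\big[\gamma\psi(u_t/\gamma)+O(1/P)\big].\tag{17}
$$

Since $U$ is bounded away from zero, $x_t\to\infty$ and $|h_{t+1}-h_t|=O(d_t/P)$. Also $h_0=\delta$. Thus (14) holds when $C_2$ is large.

**The growth of $v_t$.** Call the rounds $jP\le t<(j+1)P$ period $j$. For $j\ge2$ and $t$ in period $j$, (16) gives

$$
\log\frac{v_t}{v_{jP}}=O(1/j),\qquad
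\log\frac{v_{(j+1)P}}{v_{jP}}=\frac{\gamma a-1+O(1/P)}j+O(1/j^2).\tag{18}
$$

In periods $0$ and $1$, $\log(v_t/\delta)=O(1)$. Since $\gamma a-1>-\nu/2$, for large $C_2$ there is a constant $c_1>0$ such that

$$
v_t\ge c_1\delta\,(1+t/P)^{-\nu/2}.\tag{19}
$$

**The loss is bounded below.** By (16) and (17), the term of index $t$ in the sum (15) equals $v_t^2\big[\gamma^2W(u_t/\gamma)+O(1/P)\big]$. By (18) and $\int_0^1W(\phi_k)<0$, there are constants $j_0$ and $c_2>0$ such that every full period $j\ge j_0$ contributes at most $-c_2Pv_{jP}^2$ to $-\eta f$. Any initial part of period $j$, including a fraction of a step, contributes at most $C_3Pv_{jP}^2$.

Let $m=\lceil2C_3/c_2\rceil$. By (18), there is a constant $j_1\ge j_0+m$ such that, for $j\ge j_1$, each of the $m$ preceding periods starts with $v^2\ge v_{jP}^2/2$. These $m$ periods cancel any initial part of period $j$. All other full periods from $j_0$ on contribute negatively, and the first $j_1$ periods contribute $O(P\delta^2)$ in total absolute value.

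Therefore $F(0)-\inf F\le C_4P\delta^2/\eta$ for a constant $C_4$. Choose $\delta^2=\eta D/(C_4P)$. Then Assumption 1 holds, and $\delta^2/\eta^2$ is at least a constant multiple of $LD$.

**The gradient is large.** By property 3 of Lemma 5 and periodicity, in every round $|\psi(u_t/\gamma)|$ exceeds a fixed positive constant in at least one coordinate. For $t\le2P$, this holds because $u_t/\gamma\ge1$. For large $C_2$, (17) shows that $|h_t|$ is at least a constant multiple of $v_t$ in that coordinate. Combining this with (13), (19) and $C_2\le\eta LP\le C_2+1$ proves the theorem. ∎

### C.3 Proof of Theorem 3

Take $\ell=L'$. Then $\widetilde A>8$ and $\alpha(\widetilde A)>1$, so Lemma 5 applies with $a=1$. For a large integer $P$, prescribe $d_t=\phi_k(t/P)$ in coordinate $k$.

Let $v\in\mathbb R^2$ be the mean increment over one period. Both of its coordinates equal $1+O(1/P)$, and $w^t-tv$ is periodic and hence bounded. The record of every rotating participant thus stays within a fixed distance of the line $t(1+\eta\ell)v$.

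By consistency, there is a multiple $t_1>\tau$ of $P$ such that

$$
\|\widehat\Delta_i^r-(1+\eta\ell)v\|\le1/P\qquad(r\ge t_1-\tau)
$$

for every rotating participant and every choice of busy rounds. Make the rounds up to $t_1$ calm, and make a later round busy exactly when $\phi_1(t/P)<1$.

For $t\le t_1$, we have $h_t=\phi_k(t/P)$. For $t\ge t_1$, a rotating participant satisfies

$$
w_i^t-\overline w_i^t=(1+\eta\ell)\,\tau_i\big(\phi_k(t/P)-1+O(1/P)\big).
$$

In a busy round, either $A_t=A$, or one of the preceding $\tau$ rounds has index at least $t_1$ and is calm. In the latter case $\phi_k(t/P)=1+O(1/P)$. Hence

$$
h_t=\psi\big(\phi_k(t/P)\big)+O(1/P)\qquad(t\ge t_1),
$$

with constants independent of $P$ and $t_1$. The two expressions for $h_t$ agree at $t_1$, where $\phi_k=1$. Thus $|h_{t+1}-h_t|=O(d_t/P)$, and (14) holds for large $P$.

By (15), each period after $t_1$ increases $\eta f$ by

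$$
-P\Big(\int_0^1W(\phi_k)+O(1/P)\Big),
$$

which exceeds a fixed positive number for large $P$. Within any period, $\eta f$ varies by $O(P)$. Therefore $F$ is bounded below and $F(w^t)\to+\infty$.

Finally, $\|\nabla F(w^t)\|$ is bounded away from zero for large $P$. Before $t_1$, this follows from the positivity of $\phi_k$, and from $t_1$ on it follows from property 3 of Lemma 5. ∎
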